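\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\renewcommand{\t}{\boldsymbol{t}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Dominant-strategy allocations\\ with capacity constrained verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a principal who allocates $m$ identical objects among $n$ agents without transfers, can verify only $k<m$ agents, and wants truthful reporting to be a dominant strategy. The \emph{merit-quota rule} gives objects to the $\ell=kn/(n-m+k)$ highest reports, verifies $k$ of these at random, and raffles the remaining objects. If $\ell$ is an integer, this one rule is optimal for every prior under which the agents are a random sample from a pool of $n+1$. This covers all i.i.d.\ and conditionally i.i.d.\ priors. If $\ell$ is not an integer, no mechanism is optimal for all these priors, but the rule is optimal up to a rounding error for which we give a sharp bound. For i.i.d.\ types with a positive density, the error is exponentially small in $n$ as long as $m/n$ stays away from one. For i.i.d.\ regular types and $n\ge 5m$, the rule with one additional check does at least as well as the optimal Bayesian mechanism.\\

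\textit{Keywords}: Verification; Dominant Strategies; Prior-Free Mechanisms; Correlated Types\\

\textit{JEL classification}: D82, D47
\end{abstract}

\newpage

\section{Introduction}

A principal wants to give $m$ identical objects to the most deserving of $n$ agents. Every agent wants an object and privately knows how deserving he is. Money cannot be used. Claims can be verified, but the principal has the capacity for only $k<m$ checks. Erlanson and Kleiner (2024) introduced this problem and found the optimal Bayesian mechanism for independent types with a known common distribution. They also observed that their mechanism cannot be made ex-post incentive compatible: a weak agent who learns that his rivals are strong gains by lying. This leaves open what the principal should do if she cannot rely on the agents' beliefs, and how much she loses as a result.

The question matters in applications. An agency that awards permits or grants seldom knows the distribution of quality in this year's cohort. The applicants are exposed to common shocks, and many of them know something about each other. Such an agency needs a rule under which honesty pays whatever an applicant believes. Ideally, the rule would not depend on the agency's own beliefs either.

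We therefore require truthful reporting to be a dominant strategy, and we allow types to be correlated. Our only assumption on the prior is that it is \emph{extendible}: the $n$ agents can be viewed as a random sample from a pool of $n+1$. This holds whenever types are i.i.d.\ conditional on an unknown state.

\medskip

Our answer is the \emph{merit-quota rule}. It sets the quota
\[
\ell=\frac{kn}{n-m+k},
\]
awards objects to the $\ell$ highest reports, and checks $k$ of these at random. The other $m-\ell$ objects are raffled among the other $n-\ell$ agents. With 100 applicants, 40 permits, and 20 checks, the best 25 applicants receive permits on merit and 15 permits are raffled.

If $\ell$ is an integer, this rule is an optimal dominant-strategy mechanism for every extendible prior (Theorem \ref{thm:main}). Knowledge of the distribution, or of the correlation between types, is then worthless to the principal. If $\ell$ is not an integer, one agent receives a fractional place in the quota. The rule then falls short of the optimum by at most a fraction $k/(n+1)$ of the expected difference between two adjacent types in the pool. We do not identify the exact optimum in this case, and we show that it must depend on the prior. However, for i.i.d.\ types with a positive density and $m/n$ bounded away from one, the shortfall is exponentially small in $n$ (Theorem \ref{thm:exp}).

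These results allow us to measure the cost of dominant strategies when types are i.i.d. Suppose the density is continuous and positive and $n$, $m$, and $k$ grow in proportion. Then the principal's payoff grows linearly, while the gap between the Bayesian and the dominant-strategy optimum converges to an explicit constant (Theorem \ref{thm:price}). We also express the gap in terms of checks. If the distribution is regular and there are at least five agents per object, the merit-quota rule with $k+1$ checks does at least as well as the optimal Bayesian mechanism with $k$ checks (Theorem \ref{thm:bk}). In that case a single check compensates the principal for giving up both her knowledge of the distribution and her reliance on the agents' beliefs.

The usual method in this literature is to work with interim rules. It does not apply here, because the chance that an agent is guaranteed can be an arbitrary function of all other reports. Instead, we add a fictitious agent and compare the $n+1$ markets that arise when one member of the enlarged pool is absent. The incentive constraints link these markets in pairs. When we add up suitable resource constraints across the markets, all guarantees cancel.

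\subsection{Related Literature}

Ben-Porath, Dekel and Lipman (2014) began the study of optimal allocation with costly verification and no transfers. With independent types, identical objects, and a constant cost per check, the Bayesian optimum can be attained with ex-post incentives (see also Ben-Porath, Dekel and Lipman 2019, Erlanson and Kleiner 2019). Hu and Li (2026) show in a three-agent example that this equivalence can fail when objects differ in quality. In Mylovanov and Zapechelnyuk (2017), limited penalties lead to a lottery among shortlisted agents. The optimal mechanisms in these papers depend on the prior.

The closest paper is Erlanson and Kleiner (2024), whose environment we adopt. Their Section 3.1 informally mentions rules that allocate more than $k$ objects efficiently and the rest at random, and then improves on them by introducing cutoffs in the type space. We show that under dominant strategies, apart from rounding, no improvement on the right quota is possible. From their paper we also take the device of counting the winners above each type, and our upper bound on Bayesian mechanisms is a relaxation of theirs. Limited verification capacity has also been studied for divisible allowances (Brzustowski and Erlanson 2024) and for sequential arrivals (Taori 2026).

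Correlation is usually a resource for the designer. Kattwinkel and Knoepfle (2023) combine verification with a correlated signal, and Niemeyer and Preusser (2024) study dominant-strategy mechanisms that use what agents know about their peers. Our results describe a broad class of symmetric priors in which correlation has no value beyond rounding. Extendible distributions are a classical subject (Diaconis and Freedman 1980), and leave-one-out averaging is familiar from learning theory (Haussler, Littlestone and Warmuth 1994). The alternating multipliers behind Theorem \ref{thm:exp} resemble the coefficients used to redistribute Vickrey payments (Guo and Conitzer 2009, Moulin 2009). Theorem \ref{thm:bk} is modeled on Bulow and Klemperer (1996), with an additional check in place of an additional bidder.

\bigskip

Section 2 sets up the model. Section 3 states the results, Section 4 explains the main arguments, and Section 5 concludes. Complete proofs are in the appendix.

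\section{Model and preliminaries}

There are $n$ agents, $m$ identical objects, and $k$ checks, where $1\le k<m<n$. Agent $i$ privately knows his type $t_i\in T:=[0,1]$, which is the principal's value of giving him an object. The principal maximizes the expected sum of the winners' types. Each agent can use one object and maximizes his probability of receiving one. A check reveals an agent's type perfectly. We write $t_{(1)}\ge\dots\ge t_{(n)}$ for the ordered entries of a profile $\t$. We let $N_E$ be the number of agents with types in a set $E$, and $N_s$ the number with types strictly above $s$.

\begin{definition}
A prior on $T^n$ is \emph{extendible} if it is the distribution of $(z_1,\dots,z_n)$ for some exchangeable random vector $\z=(z_1,\dots,z_{n+1})$ in $T^{n+1}$. We call $\z$ the \emph{pool}.
\end{definition}

All i.i.d.\ priors and their mixtures are extendible. So is sampling without replacement from any population of more than $n$ members, under which types are negatively correlated. Atoms are allowed. By the \emph{independent case} we mean the setting of Erlanson and Kleiner (2024), where types are i.i.d.\ with a cdf $F$ that has a strictly positive density $f$.

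A direct mechanism collects reports, randomly selects at most $m$ agents, and checks at most $k$ of those selected. A selected agent receives an object unless he is caught lying.\footnote{Erlanson and Kleiner (2024) withhold all objects once a lie is detected. The two conventions give an agent the same payoffs as long as the others are truthful.} Given reports $\t$, let $p_i(\t)$ be the probability that $i$ is selected and $a_i(\t)$ the probability that he is selected and checked. These are Borel functions, and at every profile
\begin{equation}\label{eq:feas}
0\le a_i\le p_i\le 1,\qquad \sum_i p_i\le m,\qquad \sum_i a_i\le k.
\end{equation}

\begin{lemma}\label{lem:feas}
Every pair of Borel functions $(p,a)$ satisfying \eqref{eq:feas} is generated by a direct mechanism.
\end{lemma}

\begin{definition}
A mechanism $(p,a)$ is \emph{dominant-strategy incentive compatible} (DIC) if, for all $i$, $t_i$, $t_i'$, and $\t_{-i}$,
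\begin{equation}\label{eq:dic}
p_i(t_i,\t_{-i})\ge p_i(t_i',\t_{-i})-a_i(t_i',\t_{-i}).
\end{equation}
\end{definition}

An agent's payoff does not depend on whether the other reports are true, so dominant-strategy and ex-post incentive compatibility coincide. More elaborate procedures, such as sequential checks, cannot help. Given an ex-post equilibrium of any procedure, let $p_i$ be the probability that $i$ wins and $a_i$ the probability that he wins and is checked. These satisfy \eqref{eq:feas}. They also satisfy \eqref{eq:dic}, because an agent who imitates type $t_i'$ is treated like that type unless he is checked.

\paragraph{The principal's problem}
The value of dominant-strategy design is
\[
V^D:=\sup\Big\{\E\Big[\sum_i t_i\,p_i(\t)\Big]:\ (p,a)\text{ satisfies \eqref{eq:feas} and \eqref{eq:dic}}\Big\}.
\]
In the independent case, $V^B$ denotes the value when \eqref{eq:dic} is required only in expectation over $\t_{-i}$. This is the value of the optimal Bayesian mechanism.

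For a given mechanism, let $W(E):=\E[\sum_i p_i(\t)\1_{t_i\in E}]$ be the expected number of winners with types in $E$. The principal's payoff equals
\begin{equation}\label{eq:layer}
\int_0^1 W((s,1])\dd s.
\end{equation}
Relabeling the agents uniformly at random preserves the constraints and, since the prior is exchangeable, leaves $W$ unchanged. To prove upper bounds we may therefore assume that the mechanism is \emph{symmetric}, meaning that permuting the reports permutes $p$ and $a$ accordingly.

\section{Optimal mechanism}

\subsection{Finding the quota}

Suppose the principal awards $\ell$ objects to the highest reports, checks $k$ of them at random, and raffles the rest. An agent who lies his way into the quota keeps his object with probability $1-k/\ell$. An agent outside the quota wins with probability $(m-\ell)/(n-\ell)$. The first probability rises with $\ell$ and the second falls. They are equal, with common value $\varphi$, when
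\[
\varphi:=\frac{m-k}{n},\qquad \ell:=\frac{k}{1-\varphi}=\frac{kn}{n-m+k}.
\]
Note that $k<\ell<m$. To cover fractional quotas, let $j:=\lceil\ell\rceil$ and
\[
\psi(x):=\min\{x,\ k+\varphi x\}=\varphi x+(1-\varphi)\min\{x,\ell\}.
\]

\begin{definition}
The \emph{merit-quota rule} ranks the reports from highest to lowest, breaking ties uniformly at random. If agent $i$ has rank $r$, then
\[
p_i=\psi(r)-\psi(r-1),\qquad a_i=p_i-\varphi.
\]
We denote the principal's payoff from this rule by $V^Q$.
\end{definition}

Ranks $r<j$ win for sure and ranks $r>j$ win with probability $\varphi$. If $\ell$ is an integer, rank $j$ also wins for sure and we recover the rule described above. The rule is feasible because $\sum_ip_i=\psi(n)=m$ and $\sum_i a_i=m-n\varphi=k$. Whatever the others report, a lie wins with probability $\varphi$ and the truth wins with probability at least $\varphi$. Hence the rule is DIC, and no joint deviation can make all members of a coalition strictly better off. For every $s$ it satisfies
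\begin{equation}\label{eq:quota}
W((s,1])=\E[\psi(N_s)].
\end{equation}

This rule ignores much information. The principal could, for example, make lying less attractive at profiles with few strong reports and use the slack to serve more strong agents elsewhere. Our main result says that all such adjustments together are worth at most a rounding error. Define
\begin{equation}\label{eq:eps}
\varepsilon:=\psi\Big(\frac{nj}{n+1}\Big)-\frac{j\,\psi(j-1)+(n+1-j)\,\psi(j)}{n+1}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose the prior is extendible, with pool $\z$.
\begin{enumerate}
\item[(i)] If $\ell$ is an integer, the merit-quota rule is an optimal DIC mechanism. Moreover, for every $s$, it maximizes the expected number of winners with types above $s$ among all DIC mechanisms.
\item[(ii)] For arbitrary $\ell$,
\[
0\le V^D-V^Q\le \varepsilon\;\E\big[z_{(j)}-z_{(j+1)}\big],\qquad\text{and}\qquad \varepsilon\le\min\Big\{\frac14,\frac{k}{n+1}\Big\}.
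\]
\end{enumerate}
\end{theorem}

In case (i) the principal needs to know only how to rank two applicants. The same rule remains optimal if her value is any nonnegative increasing function of the type.

The proof also determines which allocations can be implemented. The \emph{interim rule} of a symmetric allocation rule $p$ is $P(t):=\E[p_i(t,\t_{-i})]$. We identify interim rules that agree almost everywhere.

\begin{corollary}\label{cor:border}
Consider the independent case with $\ell$ an integer, and let $P:T\to[0,1]$ satisfy $n\int P\dd F=m$. Then $P$ is the interim rule of a symmetric DIC mechanism if and only if $P=\varphi+(1-\varphi)R$, where $R$ is the interim rule of a symmetric rule that allocates at most $\ell$ objects without incentive constraints.
\end{corollary}

Thus a principal who hands out all objects has, in effect, $\ell$ places to assign as she pleases, on top of a uniform lottery.

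\begin{remark}
Extendibility cannot be weakened to exchangeability. Suppose the types are a random permutation of a known list of $n$ distinct values. Give agent $i$ an object if the other reports form this list with one of its $m$ highest values removed. If the reports are a permutation of the list, the $m$ highest win. At any other profile there are at most $2\le m$ winners, since a second winner must have the same report as the first. No agent affects his own allocation, so the first best is attained without checks. By Theorem \ref{thm:main}, this advantage disappears, up to rounding, once the list contains one additional applicant and the principal does not know who is absent.
\end{remark}

\subsection{When the quota is not an integer}

Most parameters give a fractional quota, so the size of the rounding error matters. We first show that the error cannot be removed from Theorem \ref{thm:main}.

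\begin{proposition}\label{prop:sharp}
Suppose $\ell$ is not an integer.
\begin{enumerate}
\item[(i)] There is an extendible prior with $V^D-V^Q=\varepsilon>0$.
\item[(ii)] No DIC mechanism is optimal for all i.i.d.\ priors on $\{0,1\}$.
\end{enumerate}
\end{proposition}

A mechanism that is optimal for all extendible priors therefore exists if and only if $n-m+k$ divides $kn$.

The priors in Proposition \ref{prop:sharp} have a large gap between adjacent types. For uniformly distributed types, Theorem \ref{thm:main} bounds the error by $k/((n+1)(n+2))$. In large markets the true error is far smaller.

\begin{theorem}\label{thm:exp}
Consider the independent case. For every $\eta\in(0,1)$ there are constants $K,\lambda>0$, depending only on $F$ and $\eta$, such that
\[
V^D-V^Q\le Ke^{-\lambda n}\qquad\text{whenever } 1\le k<m\le(1-\eta)n.
\]
\end{theorem}

Both theorems bound the loss in the principal's total payoff, not the loss per agent.

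\subsection{The cost of dominant strategies}

A Bayesian mechanism can award objects to all agents above a fixed cutoff and let the lottery absorb fluctuations in their number. The merit-quota rule instead fixes the number and lets the cutoff fluctuate. By Theorem \ref{thm:exp}, no DIC mechanism avoids the resulting loss in a large market. The loss has a simple limit.

\begin{theorem}\label{thm:price}
Consider the independent case with $f$ continuous on $[0,1]$. Let $n\to\infty$ with $m/n\to\alpha$ and $k/n\to\kappa$, where $0<\kappa<\alpha<1$. Then
\[
V^B-V^D\ \longrightarrow\ \frac{\kappa\,F(t^*)}{2f(t^*)},\qquad\text{where } F(t^*)=\frac{1-\alpha}{1-\alpha+\kappa}.
\]
\end{theorem}

This suggests that a bounded number of checks can make up for the loss. We show this for markets of every size under a standard condition. Call $F$ \emph{regular} if $f/(1-F)^2$ is nondecreasing.\footnote{For differentiable $f$, this is Myerson's (1981) condition that $t-(1-F(t))/f(t)$ is nondecreasing. It holds whenever the hazard rate is nondecreasing.} We now make the number of checks explicit in the notation. With $m$ or more checks, the merit-quota rule is understood to select and check the $m$ highest reports.

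\begin{theorem}\label{thm:bk}
Consider the independent case with $F$ regular. If $n\ge5m$, then
\[
V^Q(k+1)\ge V^B(k).
\]
For arbitrary $m<n$, we have $V^Q(k+c)\ge V^B(k)$ for every integer $c\ge\frac{8n}{7(n-m)}$.
\end{theorem}

\begin{example}
Let types be independent and uniform, with $n=100$, $m=40$, and $k=20$. A pure lottery yields $20$. Checking and serving the 20 highest reports and raffling the remaining objects yields $25.94$. The quota is $\ell=25$, so by Theorem \ref{thm:main}
\[
V^D=V^Q=0.2\cdot 50+0.8\sum_{r=1}^{25}\Big(1-\frac r{101}\Big)\approx27.43.
\]
By Lemma \ref{lem:bayes} below, no Bayesian mechanism yields more than $27.5$. With 21 checks, the merit-quota rule yields $27.70$. One additional check is thus enough here, although $n<5m$.
\end{example}

\section{Why the merit-quota rule is optimal}

Fix a symmetric DIC mechanism and a pool $\z\in T^{n+1}$. Let \emph{market $b$} be the market in which member $b$ of the pool is absent and the others are truthful. Write $p_{i|b}$ and $a_{i|b}$ for the probabilities with which member $i\ne b$ wins and is checked in market $b$. For a set $H$ of members, let
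\[
X_b:=\sum_{i\in H\setminus\{b\}}p_{i|b}
\]
be the expected number of objects that go to $H$ in market $b$.

\begin{lemma}\label{lem:pool}
For every pool and every set $H$ of $M$ members,
\[
\sum_{b=1}^{n+1}X_b\le\min\{nM,\ k(n+1-M)+mM\}=(n+1)\,\psi\Big(\frac{nM}{n+1}\Big).
\]
\end{lemma}

Think of $H$ as the strong members. A strong member $i$ in market $b$ faces the same rivals as a weak member $b$ in market $i$. Whatever $i$ receives without a check in the first market must therefore be given to $b$ in the second. Every unchecked object that the strong members gain in one market is an object they lose in another. Under an extendible prior the two markets are equally likely, so adjusting the guarantees to the reports gains nothing.

The merit-quota rule gives the $M$ strongest members $\psi(M-1)$ objects when one of them is absent, and $\psi(M)$ objects otherwise. Since $\psi$ is affine on either side of $\ell$, the rule attains the bound in Lemma \ref{lem:pool} unless $M-1<\ell<M$. Averaging over pools gives the following inequality, from which Theorem \ref{thm:main} and Corollary \ref{cor:border} follow.

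\begin{lemma}\label{lem:sets}
Suppose the prior is extendible, and let $M_E$ be the number of members of the pool with types in $E$. For every DIC mechanism and every Borel set $E\subseteq T$,
\[
W(E)\le\E[\psi(N_E)]+\varepsilon\Pr(M_E=j).
\]
\end{lemma}

Lemma \ref{lem:sets} treats each set $(s,1]$ separately. Theorem \ref{thm:exp} rests on the fact that a single mechanism cannot collect the rounding gains for all $s$ at once. To show this we use shadow prices. Let $\tau:=t_{(j)}$ be the marginal type, and let $C(\t)$ be a price for checks. Raising agent $i$'s guarantee saves checks, which is worth $C$. If his type is below $\tau$, it also diverts objects to him, which costs $\tau-t_i$. We look for prices under which these effects offset each other for every profile of the other reports.

\begin{lemma}\label{lem:dual}
Consider the independent case. Suppose $C:T^n\to\mathbb R$ is bounded and Borel, and
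\begin{equation}\label{eq:balance}
\E\big[C(\t)-(\tau-t_i)^+\mid\t_{-i}\big]=0\qquad\text{for all } i.
\end{equation}
Then $V^D-V^Q\le n\,\E\big[\operatorname{dist}(C,[0,\tau])\big]$.
\end{lemma}

In the appendix we solve \eqref{eq:balance} explicitly and show that the solution leaves $[0,\tau]$ only with exponentially small probability.

Finally, \eqref{eq:layer} and \eqref{eq:quota} give $V^Q=\int_0^1\E[\psi(N_s)]\dd s$. Bayesian incentives can at best move the expectation inside $\psi$.

\begin{lemma}\label{lem:bayes}
In the independent case, $V^B\le\overline V:=\int_0^1\psi(\E[N_s])\dd s$.
\end{lemma}

For Theorem \ref{thm:price}, we show that this bound is attained in the limit and evaluate the gap in Jensen's inequality. For Theorem \ref{thm:bk}, a single-crossing argument reduces all regular distributions to the boundary case in which $f/(1-F)^2$ is constant. There the comparison can be computed.

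\section{Conclusion}

With limited verification capacity, dominant strategies lead to a simple policy: fill a fixed quota on merit, check the quota at random, and raffle the rest. The quota depends only on the numbers of agents, objects, and checks. For every extendible prior the policy is optimal if the quota is an integer, and optimal up to a rounding error otherwise.

The formula for $V^Q$ also helps a principal who chooses her capacity. Since $\psi$ is a minimum of functions that are affine in $k$, additional checks have diminishing returns under the merit-quota rule. With a convex cost of capacity, she should add checks until the next one is not worth its cost.

We have not found the exact optimum for a given prior when the quota is fractional. Our argument also relies on symmetry, so optimal dominant-strategy mechanisms for observably different agents remain to be found.

\newpage
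\appendix
\section{Appendix}

\subsection{Feasible mechanisms}

\begin{proof}[Proof of Lemma \ref{lem:feas}]
This is a standard flow argument (compare Budish et al.\ 2013). Take an arc of capacity $m$ from a source to a node $u$, and an arc of capacity $k$ from $u$ to a node $v$. For each agent $i$, add arcs of capacity one from $u$ to $i$, from $v$ to $i$, and from $i$ to a sink. Sending $a_i$ along $(v,i)$ and $p_i-a_i$ along $(u,i)$ identifies the polytope \eqref{eq:feas} with the set of feasible flows.

Capacities are integers, so all vertices are integral. Each vertex thus selects at most $m$ agents and checks at most $k$ of them. Fix a triangulation of the polytope that uses only its vertices. The barycentric coordinates of $(p(\t),a(\t))$ give the required lottery and are Borel functions of $\t$.
\end{proof}

\subsection{The pool inequality and the proof of Theorem \ref{thm:main}}

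\begin{proof}[Proof of Lemma \ref{lem:pool}]
Each member of $H$ is present in $n$ markets, so $\sum_bX_b\le nM$.

For $i\neq b$, member $i$ in market $b$ and member $b$ in market $i$ face the same $n-1$ reports. By symmetry, the constraint \eqref{eq:dic} that type $z_b$ does not report $z_i$ reads
\[
p_{i|b}-a_{i|b}\le p_{b|i}.
\]
For $b\notin H$, this inequality and the limit on checks in market $b$ give
\[
X_b\le k+\sum_{i\in H}p_{b|i}.
\]
For $i\in H$, the limit on objects in market $i$ gives
\[
X_i\le m-\sum_{b\notin H}p_{b|i}.
\]
Add the first bound over the $n+1-M$ members $b\notin H$ and the second over the $M$ members $i\in H$. The double sums cancel, leaving $k(n+1-M)+mM$. This equals $(n+1)k+\varphi nM$, which gives the expression in terms of $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sets}]
We may assume that the mechanism is symmetric. Draw the pool and remove a uniformly chosen member. By exchangeability, the remaining profile is distributed according to the prior.

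Condition on $\z$, and apply Lemma \ref{lem:pool} to $H=\{i:z_i\in E\}$, so that $M=M_E$. The expected number of winners with types in $E$ is at most $\psi(nM/(n+1))$. Given $\z$, the count $N_E$ equals $M-1$ with probability $M/(n+1)$ and equals $M$ otherwise, so its mean is $nM/(n+1)$. If $M\ne j$, then $\psi$ is affine on $[M-1,M]$, and $\psi(nM/(n+1))=\E[\psi(N_E)\mid\z]$. If $M=j$, the left-hand side exceeds the right-hand side by $\varepsilon$, by \eqref{eq:eps}. Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\theta:=\ell-(j-1)\in(0,1]$ and $\pi:=1-j/(n+1)$, so that $nj/(n+1)=j-1+\pi$. The second formula for $\psi$ gives
\begin{equation}\label{eq:eps2}
\varepsilon=(1-\varphi)\big(\min\{\pi,\theta\}-\pi\theta\big).
\end{equation}
If $\ell$ is an integer, then $\theta=1$ and $\varepsilon=0$. Part (i) then follows from Lemma \ref{lem:sets}, \eqref{eq:quota}, and \eqref{eq:layer}.

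For part (ii), note that $M_{(s,1]}=j$ if and only if $z_{(j+1)}\le s<z_{(j)}$. Integrating Lemma \ref{lem:sets} over $s$ gives the bound on $V^D-V^Q$. The last factor in \eqref{eq:eps2} equals $\min\{\pi,\theta\}(1-\max\{\pi,\theta\})$, which is at most $1/4$. It is also at most $\theta(1-\pi)=\theta j/(n+1)$. Since $\theta j\le j-1+\theta=\ell$ and $(1-\varphi)\ell=k$, we obtain $\varepsilon\le k/(n+1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:border}]
We use the multi-unit version of Border's (1991) theorem (Che, Kim and Mierendorff 2013; see Erlanson and Kleiner 2024, Lemma 2). It states that $R:T\to[0,1]$ is the interim rule of a symmetric rule allocating at most $\ell$ objects if and only if $n\int_ER\dd F\le\E[\min\{N_E,\ell\}]$ for all Borel sets $E$.

Let $P$ be the interim rule of a symmetric DIC mechanism, and write $F(E)$ for the probability of $E$. Lemma \ref{lem:sets} with $\varepsilon=0$ gives
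\[
n\int_EP\dd F\le\varphi nF(E)+(1-\varphi)\E[\min\{N_E,\ell\}]\le\varphi nF(E)+k.
\]
Apply this to the complement of $E$ and use $n\int P\dd F=m=n\varphi+k$. This yields $\int_EP\dd F\ge\varphi F(E)$, so $P\ge\varphi$ almost everywhere. Hence $R:=(P-\varphi)/(1-\varphi)$ takes values in $[0,1]$ and satisfies Border's condition.

Conversely, let $x$ be a symmetric rule for $\ell$ objects with interim rule $R$. Set $a_i=(1-\varphi)x_i$ and $p_i=\varphi+a_i$. This pair satisfies \eqref{eq:feas} and \eqref{eq:dic} and has interim rule $P$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\emph{Step 1: A mechanism that exploits rounding.} Since $j-1<\ell<j$,
\[
\gamma:=\min\Big\{1-\frac kj,\ \frac{m-j+1}{n-j+1}\Big\}>\varphi.
\]
Define
\[
g_N:=\begin{cases}\varphi&N\le j-2,\\ \gamma&N=j-1,\\0&N\ge j,\end{cases}
\qquad
Y_N:=\begin{cases}N&N\le j-1,\\k+j\gamma&N=j,\\k&N>j.\end{cases}
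\]
For all $N=0,\dots,n$,
\begin{equation}\label{eq:binary}
Ng_{N-1}\le Y_N\le\min\{N,\ k+Ng_{N-1},\ m-(n-N)g_N\}.
\end{equation}
For $N\le j-1$ this follows from $N\le k+\varphi N=m-(n-N)\varphi$ and, when $N=j-1$, from the second term in the definition of $\gamma$. For $N=j$ it follows from $k+j\gamma\le j\le m$. For $N>j$ it is immediate.

Call a report high if it equals $1$, and low otherwise. When $N$ reports are high, give each high report $p_i=Y_N/N$ and $a_i=p_i-g_{N-1}$. Give each low report $p_i=g_N$ and $a_i=0$. This is feasible by \eqref{eq:binary}. It is DIC because $p_i-a_i$ does not depend on $i$'s report.

\medskip
\emph{Step 2: Part (i).} Let the pool be a random permutation of $j$ ones and $n+1-j$ zeros. The mechanism of Step 1 yields
\[
\frac{j(j-1)+(n+1-j)(k+j\gamma)}{n+1}=\frac{\min\{nj,\ k(n+1-j)+mj\}}{n+1}=\psi\Big(\frac{nj}{n+1}\Big).
\]
By \eqref{eq:eps} this is $V^Q+\varepsilon$, and by Theorem \ref{thm:main} no DIC mechanism yields more. Since $0<\pi,\theta<1$, equation \eqref{eq:eps2} gives $\varepsilon>0$.

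\medskip
\emph{Step 3: Part (ii).} Let each type independently equal $1$ with probability $q$, and $0$ otherwise. The payoff from the mechanism of Step 1 minus $V^Q$ is $\binom nj j(\gamma-\varphi)q^j+O(q^{j+1})$. So the merit-quota rule is not optimal for small $q>0$.

We next show that it is optimal for $q\in[1/2,1)$. Take any symmetric DIC mechanism, and let $Y'_N$ be the expected number of winners of type $1$ when $N$ agents have that type. Put $d_N:=\binom nN(Y'_N-\psi(N))$. Then $d_N\le0$ for $N<j$ and for $N=n$. Lemma \ref{lem:pool}, applied to a pool with $N+1$ ones, gives
\[
(N+1)Y'_N+(n-N)Y'_{N+1}\le(N+1)m+(n-N)k.
\]
For $j\le N<n$, the values $\psi(N)$ and $\psi(N+1)$ satisfy this with equality. Hence $d_N+d_{N+1}\le0$ for these $N$.

Let $\rho:=q/(1-q)\ge1$. Define $\sigma_{j-1}:=0$ and $\sigma_N:=\rho^N-\sigma_{N-1}$ for $N\ge j$. By induction, $0\le\sigma_N\le\rho^N$. The mechanism's payoff minus $V^Q$ is $(1-q)^n$ times
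\[
\sum_{N=0}^n\rho^Nd_N=\sum_{N<j}\rho^Nd_N+\sum_{N=j}^{n-1}\sigma_N(d_N+d_{N+1})+\sigma_nd_n\le0.
\]

Finally, the payoff of any fixed mechanism is a polynomial in $q$. A mechanism that is optimal for all $q$ would have payoff $V^Q$ on $[1/2,1)$, and therefore for all $q$. It would then not be optimal for small $q$, a contradiction. \qed

\subsection{Shadow prices and the proof of Theorem \ref{thm:exp}}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $(p,a)$ be DIC, and let $p^Q$ be the allocation of the merit-quota rule. Let $g_i(\t_{-i})$ be the essential infimum of $p_i(\cdot,\t_{-i})$ with respect to $F$. This is a Borel function with values in $[0,1]$. Almost surely $p_i\ge g_i$, and \eqref{eq:dic} gives $p_i-a_i\le g_i$. Therefore
\begin{equation}\label{eq:supply}
\sum_ip_i-m\le k+\sum_ig_i-m=\sum_i(g_i-\varphi).
\end{equation}
Let $\hat C$ be the point of $[0,\tau]$ closest to $C$. We have $p^Q_i=1$ if $t_i>\tau$, and $p_i^Q=\varphi$ if $t_i<\tau$. Thus, almost surely,
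\begin{align*}
\sum_it_i(p_i-p^Q_i)&=\sum_i(t_i-\tau)(p_i-p^Q_i)+\tau\Big(\sum_ip_i-m\Big)\\
&\le-\sum_i(\tau-t_i)^+(g_i-\varphi)+\hat C\Big(\sum_ip_i-m\Big)\\
&\le\sum_i(g_i-\varphi)\big(\hat C-(\tau-t_i)^+\big).
\end{align*}
The first inequality uses $g_i\le p_i\le1$, $\sum_ip_i\le m$, and $\hat C\le\tau$. The second uses \eqref{eq:supply} and $\hat C\ge0$.

Since $g_i$ depends only on $\t_{-i}$, condition \eqref{eq:balance} implies that the last expression has mean $\E[\sum_i(g_i-\varphi)(\hat C-C)]$. This is at most $n\,\E|\hat C-C|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\emph{Step 1: Constructing prices.} For $s\in(0,1)$, let $q(s):=1-F(s)$ and
\[
\rho_s:=\min\Big\{\frac{q(s)}{F(s)},\frac{F(s)}{q(s)}\Big\}\in(0,1].
\]
For integers $N$, define
\[
h_s(N):=\begin{cases}\1_{N\ge j}+\1_{N<j}\,(-\rho_s)^{j-N}&\text{if }q(s)\le1/2,\\[2pt]
\1_{N\ge j}\,\big(1-(-\rho_s)^{N-j}\big)&\text{if }q(s)>1/2.\end{cases}
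\]
In both cases,
\begin{equation}\label{eq:rec}
F(s)\,h_s(N)+q(s)\,h_s(N+1)=\1_{N\ge j}.
\end{equation}
In the first case this is clear for $N\ge j$, and for $N<j$ the left-hand side is $(-\rho_s)^{j-N-1}(q(s)-\rho_sF(s))=0$. In the second case both terms vanish for $N<j$, and for $N\ge j$ the left-hand side is $1-(-\rho_s)^{N-j}(F(s)-\rho_sq(s))=1$.

Set
\[
C(\t):=\int_0^1F(s)\,h_s(N_s)\dd s.
\]
Let $N_s^{-i}$ be the number of agents other than $i$ with types above $s$. Then $(\tau-t_i)^+=\int_0^1\1_{t_i\le s}\1_{N_s^{-i}\ge j}\dd s$. By independence and \eqref{eq:rec}, both $C$ and $(\tau-t_i)^+$ have conditional mean $\int_0^1F(s)\1_{N_s^{-i}\ge j}\dd s$ given $\t_{-i}$. So \eqref{eq:balance} holds.

Let $w(x):=\int_0^xF(s)\dd s\in[0,x]$. Since $N_s\ge j$ if and only if $s<\tau$,
\begin{equation}\label{eq:err}
|C-w(\tau)|\le\int_0^1\rho_s^{|N_s-j|}\dd s\le1.
\end{equation}
Lemma \ref{lem:dual} therefore gives $V^D-V^Q\le n\Pr(C\notin[0,\tau])$.

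\medskip
\emph{Step 2: The prices are rarely out of range.} Let $s_0:=F^{-1}(\eta/2)$ and $\zeta:=\min\{w(s_0),s_0-w(s_0)\}>0$. The function $F^{-1}$ is uniformly continuous. We can thus choose $0<\delta<\min\{\eta/2,1/4\}$ such that, for every $x$, the set
\[
S_x:=\{s:|q(s)-x|\le2\delta\}
\]
has length at most $\zeta/3$. Choose $n_0$ such that $\big(\frac{1-4\delta}{1+4\delta}\big)^{\delta n_0}\le\zeta/3$, and let $n\ge n_0$. These constants depend only on $F$ and $\eta$.

By the Dvoretzky--Kiefer--Wolfowitz inequality (Massart 1990), the event
\[
\sup_s|N_s/n-q(s)|\le\delta
\]
has probability at least $1-2e^{-2n\delta^2}$. Suppose it occurs. Then $N_{s_0}\ge(1-\eta)n\ge m\ge j$, so $\tau>s_0$. Both $w(x)$ and $x-w(x)$ are nondecreasing, so $\zeta\le w(\tau)\le\tau-\zeta$.

For $s$ outside $S_{1/2}\cup S_{j/n}$, we have $\rho_s\le\frac{1-4\delta}{1+4\delta}$ and $|N_s-j|\ge\delta n$. The integral in \eqref{eq:err} is therefore at most $2\zeta/3+\zeta/3=\zeta$, and $C\in[0,\tau]$.

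It follows that $V^D-V^Q\le2ne^{-2n\delta^2}$ for $n\ge n_0$. For smaller $n$ the difference is at most $n_0$. The claim follows with $\lambda=\delta^2$ and $K$ large enough.
\end{proof}

\subsection{Bayesian mechanisms and the proof of Theorem \ref{thm:price}}

In this subsection and the next, $B_q$ denotes a binomial random variable with parameters $n$ and $q$.

\begin{proof}[Proof of Lemma \ref{lem:bayes}]
Take a symmetric Bayesian incentive compatible mechanism with interim rules $P$ and $A(t):=\E[a_i(t,\t_{-i})]$, and let $g:=\inf P$. Incentive compatibility gives $P-A\le g\le P$. Fix $s$ and let $q=1-F(s)$. The limits on checks and on objects imply, respectively,
\[
W((s,1])\le k+nqg,\qquad W((s,1])\le m-n(1-q)g.
\]
Averaging with weights $1-q$ and $q$ gives $W((s,1])\le k+\varphi nq$. Also $W((s,1])\le nq$. Hence $W((s,1])\le\psi(nq)$, and \eqref{eq:layer} completes the proof.
\end{proof}

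\begin{proof}[Proof of Theorem \ref{thm:price}]
We have $\ell/n\to q^*:=1-F(t^*)$, where $\kappa<q^*<\alpha$. By Theorem \ref{thm:exp}, $V^D-V^Q\to0$. It remains to show that $\overline V-V^B\to0$ and to find the limit of $\overline V-V^Q$.

\medskip
\emph{Step 1: The Bayesian bound is attained in the limit.} Call a report high if it exceeds $F^{-1}(1-\ell/n)$, and low otherwise. By \eqref{eq:layer}, $\overline V$ is the payoff from interim winning probabilities of $1$ for high types and $\varphi$ for low types. The number $N$ of high types has mean $\ell$.

Consider the following mechanism. If $k\le N\le m$, select all high reports, check $k$ of them at random, and raffle $m-N$ objects among the low reports. Otherwise allocate nothing. By Hoeffding's (1963) inequality, the latter event has exponentially small probability. Let $P_H$ and $P_L$ be the interim winning probabilities, and $A_H$ the interim checking probability of a high report. Up to exponentially small errors,
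\[
\ell P_H=\ell,\qquad \ell A_H=k,\qquad (n-\ell)P_L=m-\ell.
\]
So $P_H=1$ and $P_H-A_H=P_L=\varphi$, again up to exponentially small errors.

Now modify the mechanism. With probability $n^{-2}$, instead pick one agent at random and give him an object, without a check, if his report is low. For large $n$, the modified mechanism satisfies $P_L\ge P_H-A_H$, because the modification adds $n^{-3}$ to $P_L$ only. It also satisfies $P_H\ge P_L$. It is therefore Bayesian incentive compatible, and its payoff is $\overline V-O(1/n)$. Together with Lemma \ref{lem:bayes}, this gives $\overline V-V^B\to0$.

\medskip
\emph{Step 2: The Jensen gap.} The change of variables $q=1-F(s)$ gives
\[
\overline V-V^Q=(1-\varphi)\int_0^1\frac{\min\{nq,\ell\}-\E[\min\{B_q,\ell\}]}{f(F^{-1}(1-q))}\dd q.
\]
Substitute $q=\ell/n+x/\sqrt n$. Let $\xi:=(B_q-nq)/\sqrt n$ if $x\le0$, and $\xi:=(nq-B_q)/\sqrt n$ if $x>0$. The numerator equals
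\[
\sqrt n\;\E[(\xi-|x|)^+]=\sqrt n\int_{|x|}^\infty\Pr(\xi>y)\dd y.
\]
For fixed $x$, the variable $\xi$ converges in distribution to a centered normal variable $Z$ with variance $q^*(1-q^*)$, and the denominator converges to $f(t^*)$. Hoeffding's inequality gives $\Pr(\xi>y)\le e^{-2y^2}$, and $f$ is bounded away from zero. By dominated convergence, the integral over $q$ tends to
\[
\frac1{f(t^*)}\int_{-\infty}^\infty\E[(Z-|x|)^+]\dd x=\frac{\E[(Z^+)^2]}{f(t^*)}=\frac{q^*(1-q^*)}{2f(t^*)}.
\]
Since $(1-\varphi)q^*\to\kappa$ and $1-q^*=F(t^*)$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bk}}

Let $c\ge1$ be the number of additional checks. If $k+c\ge m$, the merit-quota rule attains the first best and there is nothing to prove. So assume $k+c<m$. Let $\tilde\psi$ and $\tilde\ell$ correspond to $k+c$ checks, while $\varphi$, $\psi$, and $\ell$ still correspond to $k$ checks. Define
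\[
\Gamma(q):=\E[\tilde\psi(B_q)]-\psi(nq),\qquad\omega(q):=\frac{q^2}{f(F^{-1}(1-q))}.
\]
By Lemma \ref{lem:bayes},
\[
V^Q(k+c)-V^B(k)\ge\int_0^1\frac{\Gamma(q)}{q^2}\,\omega(q)\dd q.
\]

\emph{Step 1: Removing the distribution.} On $[0,\ell/n]$ we have $\psi(nq)=nq$, so $\Gamma\le0$. On $[\ell/n,1]$ the function $\psi(nq)$ is affine. The function $\E[\tilde\psi(B_q)]$ is concave in $q$, since it is the Bernstein polynomial of a concave function. Hence $\Gamma$ is concave on $[\ell/n,1]$, and $\Gamma(1)=m-m=0$.

It follows that there is $q_0\in(0,1]$ with $\Gamma\le0$ below $q_0$ and $\Gamma\ge0$ above $q_0$. Regularity says that $\omega$ is nondecreasing. Therefore $\Gamma(q)\omega(q)\ge\Gamma(q)\omega(q_0)$ for all $q$, and it suffices to show that
\[
J:=\frac1n\int_0^1\frac{\Gamma(q)}{q^2}\dd q\ge0.
\]

\emph{Step 2: Computing the integral.} Let $\beta:=1-\varphi\le1-1/n$ and $b:=\lfloor\tilde\ell\rfloor$. Since $k+c<\tilde\ell<m$, we have $2\le b\le m-1$. Note that
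\[
x-\psi(x)=(\beta x-k)^+,\qquad x-\tilde\psi(x)=\big(\beta x-k-c(1-x/n)\big)^+,
\]
and that the second expression is positive exactly when $x>\tilde\ell$. For $r\ge2$, the beta integral gives
\[
\int_0^1\frac{\Pr(B_q=r)}{q^2}\dd q=\frac n{r(r-1)}.
\]
Writing $\Gamma(q)=(nq-\psi(nq))-\E[B_q-\tilde\psi(B_q)]$, we obtain
\[
J=\int_0^n\frac{(\beta x-k)^+}{x^2}\dd x-\sum_{r=b+1}^n\frac{\beta r-k-c(1-r/n)}{r(r-1)}.
\]
Define
\[
u:=\frac1b-\frac1n,\qquad\Delta:=\sum_{r=b}^{n-1}\frac1r-\ln\frac nb,\qquad S:=\sum_{r=b+1}^n\frac{1-r/n}{r(r-1)}=u-\frac{\Delta+\ln(n/b)}n.
\]
The integral in $J$ is at least $\int_b^n(\beta x-k)x^{-2}\dd x=\beta\ln(n/b)-ku$. Hence
\begin{equation}\label{eq:J}
J\ge cS-\beta\Delta.
\end{equation}

For every integer $r\ge2$,
\[
0\le\frac1r-\ln\Big(1+\frac1r\Big)\le\frac4{7r(r+1)}.
\]
For $r\ge3$, the upper bound follows from $\ln(1+1/r)\ge2/(2r+1)$. For $r=2$, it follows from $\frac12-\ln\frac32<0.095<\frac2{21}$. Summing over $r=b,\dots,n-1$ gives $0\le\Delta\le\frac47u$.

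\medskip
\emph{Step 3: The two cases.} Suppose $n\ge5m$ and $c=1$, and let $y:=n/b\ge5$. Using $\beta\le1-1/n$ in \eqref{eq:J},
\[
J\ge u-\Delta-\frac{\ln y}n\ge\frac1n\Big(\frac37(y-1)-\ln y\Big)>0.
\]
The last inequality holds because $12/7>\ln5$ and the expression in parentheses increases for $y\ge5$.

Suppose instead that $c\ge\frac{8n}{7(n-m)}$. Both $1/(r(r-1))$ and $1-r/n$ decrease in $r$, so Chebyshev's sum inequality gives
\[
S\ge u\,\frac{n-b-1}{2n}\ge u\,\frac{n-m}{2n}.
\]
Thus $cS\ge\frac47u\ge\Delta$, and $J\ge0$ by \eqref{eq:J}. \qed

\newpage
\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Ben-Porath, E., Dekel, E. and Lipman, B. L. (2014). Optimal allocation with costly verification, \emph{American Economic Review} 104, 3779--3813.
\item Ben-Porath, E., Dekel, E. and Lipman, B. L. (2019). Mechanisms with evidence: Commitment and robustness, \emph{Econometrica} 87, 529--566.
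\item Border, K. C. (1991). Implementation of reduced form auctions: A geometric approach, \emph{Econometrica} 59, 1175--1187.
\item Brzustowski, T. and Erlanson, A. (2024). Optimal allowance with limited auditing capacity. Working paper.
\item Budish, E., Che, Y.-K., Kojima, F. and Milgrom, P. (2013). Designing random allocation mechanisms: Theory and applications, \emph{American Economic Review} 103, 585--623.
\item Bulow, J. and Klemperer, P. (1996). Auctions versus negotiations, \emph{American Economic Review} 86, 180--194.
\item Che, Y.-K., Kim, J. and Mierendorff, K. (2013). Generalized reduced-form auctions: A network-flow approach, \emph{Econometrica} 81, 2487--2520.
\item Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences, \emph{Annals of Probability} 8, 745--764.
\item Erlanson, A. and Kleiner, A. (2019). A note on optimal allocation with costly verification, \emph{Journal of Mathematical Economics} 84, 56--62.
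\item Erlanson, A. and Kleiner, A. (2024). Optimal allocations with capacity constrained verification. arXiv:2409.02031.
\item Guo, M. and Conitzer, V. (2009). Worst-case optimal redistribution of VCG payments in multi-unit auctions, \emph{Games and Economic Behavior} 67, 69--98.
\item Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points, \emph{Information and Computation} 115, 248--292.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, \emph{Journal of the American Statistical Association} 58, 13--30.
\item Hu, G. and Li, Y. (2026). Vertical assignment with costly verification. arXiv:2612.01204.
\item Kattwinkel, D. and Knoepfle, J. (2023). Costless information and costly verification: A case for transparency, \emph{Journal of Political Economy} 131, 504--548.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, \emph{Annals of Probability} 18, 1269--1283.
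\item Moulin, H. (2009). Almost budget-balanced VCG mechanisms to assign multiple objects, \emph{Journal of Economic Theory} 144, 96--119.
\item Myerson, R. B. (1981). Optimal auction design, \emph{Mathematics of Operations Research} 6, 58--73.
\item Mylovanov, T. and Zapechelnyuk, A. (2017). Optimal allocation with ex post verification and limited penalties, \emph{American Economic Review} 107, 2666--2694.
\item Niemeyer, A. and Preusser, J. (2024). Optimal allocation with peer information. Working paper.
\item Taori, V. (2026). Optimal sequential assignment with capacity constrained verification. arXiv:2608.10478.
\end{list}
\end{small}

\end{document}
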